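# The Limits of Requisite Variety: Bound Free Energy for Detailed-Balanced Information Ratchets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information ratchet turns heat into work by consuming the order in a symbol sequence. The Second Law limits this work to the sequence's free energy, and a ratchet needs memory to use the part stored in correlations. We show that even unlimited memory can fail to recover any fixed fraction of it. For finite, detailed-balanced ratchets that read one symbol at a time, we derive work bounds that do not depend on the number of states. These yield finite-state binary environments that carry a quarter bit of free energy per symbol, yet give every such ratchet only exponentially little work as their block length grows. The same failure occurs for typical random block codes of sufficiently high rate, over every finite alphabet. It extends to chains of $n$ continuous-time ratchets, and to driven engines with $n$ relaxation steps per symbol, at free energies of order $1/n$. Conversely, every stationary input other than uniform white noise gives some ratchet strictly positive work.

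## I. Introduction

Szilard showed that knowledge of a system can be exchanged for work [1]. Ashby later argued that a regulator must have as much variety as the disturbances it counters [2]. The two ideas meet in the autonomous demon of Mandal and Jarzynski [3], which moves along a tape and lifts a weight by randomizing the symbols it reads.

Boyd, Mandal, and Crutchfield extended this picture to correlated tapes. They proved an information-processing Second Law (IPSL) [4] and built a ratchet powered by correlations alone [5]. They then proposed a thermodynamic Law of Requisite Variety, according to which the best ratchet has a memory that mirrors its environment's [6]. Their analysis shows that memory is necessary. It leaves open how much of a correlated environment's free energy becomes available once enough memory is supplied.

We prove that the answer can be almost none. By analogy with bound entanglement [7], we call such free energy *bound*. It is present in the tape, but ratchets of every size fail to extract it.

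Section II reviews earlier results and summarizes ours. Section III defines the model and gives a general work bound. Section IV applies the method to specific environments, typical environments, and swarms. The appendices contain the proofs.

## II. Synopsis: Memory and Reversibility

Set $k_BT=1$ and measure entropy in nats. Suppose the input has $k$ letters and entropy rate $h_\mu$, and the output has entropy rate $h'_\mu$. The IPSL bounds the work per symbol by

$$\langle W\rangle\le h'_\mu-h_\mu\le f,\qquad f:=\ln k-h_\mu .$$

We call $f$ the input's free energy.

Known ways to attain $f$ add a resource to the ratchet. With quasistatic external control, a memory that tracks the input's predictive states suffices [8, 9]. Merhav recently attained the corresponding bound for individual sequences, using long cascades whose energies couple entire segments of tape [10].

Less is known about the autonomous, one-symbol ratchets of Ref. [6]. That work finds the optimum for independent binary inputs. A constant tape, for example, yields $1/e$ out of the available $\ln 2$.

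The closest predecessor of our results is due to Stopnitzky, Still, Ouldridge, and Altenberg [11]. They found numerically that two-state continuous-time ratchets do poorly on an alternating tape. They also observed that a reversible kernel's real spectrum obstructs exact tracking of periods above two, and that continuous-time dynamics forces self-transitions. Relatedly, Riechers *et al.* showed that reliable operations that are not self-inverse are costly under time-symmetric control [12].

These results leave room for a large ratchet that tracks its input approximately and corrects its errors. To our knowledge, no earlier bound prevents such a ratchet from collecting a fixed fraction of $f$ on every input. Our main result does.

> For every $d$ divisible by four, there is a stationary, finite-state binary environment with $f=\frac14\ln2$ from which every finite detailed-balanced ratchet extracts at most $(6/d)(0.975)^d$ per symbol.

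The intuition is as follows. If a ratchet reads the symbol it has just written, detailed balance gives it a route back to its previous state. Suppressing that route costs heat, while leaving it open makes the ratchet lose count of time. Correlations that require exact counting can therefore cost more to follow than they are worth.

The proof does not analyze particular strategies. It writes the average of $e^{Q/2}$, where $Q$ is the absorbed heat, as a product of operators. At the exponent $1/2$ the tilted kernel is symmetric, a fact familiar from fluctuation theory [13]. The spectral theorem then gives estimates that hold in every dimension, and Shannon's random-coding method [14] supplies the environments.

## III. Ratchets of Arbitrary Size

### A. Environments

An environment is a stationary process $Y_0,Y_1,\ldots$ over an alphabet $\mathcal Y$ of size $k\ge2$.

A *block source* concatenates independent words of length $d$ drawn from a fixed law $P$. A uniformly random phase makes it stationary. It has a finite-state generator, and its entropy rate is $\mathrm H(P)/d$.

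### B. Engines

We use the model of Ref. [6]. A *ratchet* has a finite state set $\mathcal X$ and a stochastic matrix $M$ on $\mathcal Z=\mathcal X\times\mathcal Y$. For some energy function $E$, it obeys detailed balance:

$$e^{-E(z)}M(z,z')=e^{-E(z')}M(z',z). \tag{1}$$

At step $t$, the pair $(X_t,Y_t)$ moves to $(X_{t+1},Y'_t)$ according to $M$. The ratchet leaves $Y'_t$ on the tape and advances. A transition $z\to z'$ absorbs heat $E(z')-E(z)$.

Let $Q_N$ be the heat absorbed over $N$ symbols. The internal energy is bounded, so the First Law gives

$$\langle W\rangle=\limsup_{N\to\infty}\frac{\langle Q_N\rangle}{N}.$$

In a steady state this equals the work formula of Refs. [5, 6]. We allow the initial state $X_0$ to be arbitrarily correlated with the tape. In particular, the ratchet may be told the phase of a block source.

A ratchet is *relaxational* if $M=e^R$ for a rate matrix $R$ that obeys detailed balance with respect to $E$. This is the continuous-time class of Refs. [3, 11].

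An *$n$-stage engine* applies $n$ relaxational kernels $M_1,\ldots,M_n$ on $\mathcal Z$, in order, to each symbol. Each kernel has its own energy function, and the heats add. This covers a single memory driven through $n$ quenches per symbol. Taking $\mathcal X$ to be a product space, it also covers a chain of $n$ relaxational ratchets, each reading its predecessor's output.

For a given environment, let $\mathcal W$ be the supremum of $\langle W\rangle$ over all ratchets. Let $\mathcal W_n$ be the supremum over all $n$-stage engines. Neither supremum limits the number of states or the energies, and both allow designs tailored to the environment. Note that $0\le\mathcal W_1\le\mathcal W\le f$.

### C. Thermodynamics of gaps

Take $\mathcal Y=\{+1,-1\}$. Each word $u\in\{0,1\}^N$ specifies a correlation function

$$\hat P(u)=\Big\langle\prod_{t:\,u_t=1}Y_t\Big\rangle .$$

Write $u=0^{j_0}10^{j_1}1\cdots10^{j_m}$, so that $j_1,\ldots,j_m$ are the gaps following the marked symbols. Define

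$$\omega(u)=a_{j_1}\cdots a_{j_m},\qquad a_j=\max_{0\le x\le1}\sqrt{x^j(1-x)}=\sqrt{\frac{j^j}{(j+1)^{j+1}}},$$

with $\omega(0^N)=1$. The $a_j$ decrease from $a_0=1$ and $a_1=1/2$.

> **Theorem 1.** Every binary environment satisfies
> $$\mathcal W\le\limsup_{N\to\infty}\frac2N\ln\sum_{u\in\{0,1\}^N}\omega(u)\,|\hat P(u)| .$$
> For a block source, with $\hat P$ computed from the law of one block,
> $$\mathcal W\le\frac2d\ln\sum_{u\in\{0,1\}^d}\omega(u)\,|\hat P(u)| . \tag{2}$$
> Both bounds hold for $\mathcal W_1$ with each $a_j$ replaced by $a_{2j+1}$.

Appendix A gives the proof. Every nonempty gap at least halves a correlation's weight in the bound, whatever the ratchet's size. The entropy rate takes no account of gaps.

As a first example, let $d$ be even. Take blocks that are uniformly random subject to the single constraint $Y_0Y_2\cdots Y_{d-2}=1$. A generator stores only its position and a running parity, so it needs at most $2d$ states.

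Here $f=(\ln2)/d$. The only nontrivial correlation is $u=(10)^{d/2}$, whose weight is $2^{-d/2}$. Hence

$$\mathcal W/f<3\cdot2^{-d/2}.$$

For $d=40$, this environment has at most 80 states, and no ratchet recovers three millionths of its free energy.

## IV. Unachievability of Bounds

### A. Coded environments

In the parity example, $f$ itself tends to zero. Imposing many constraints keeps it fixed.

> **Theorem 2.** Let $d$ be divisible by four. There is a binary linear code of length $d$ whose uniformly distributed codewords give a block source with
> $$f=\tfrac14\ln2,\qquad \mathcal W\le\tfrac6d\,(0.975)^d .$$
> There is another with
> $$f=\tfrac12\ln2,\qquad \mathcal W_1\le\tfrac8d\,(0.943)^d .$$

The effect does not depend on periodicity or on a hidden phase.

> **Corollary.** For every $\varepsilon>0$, there is a mixing, finite-order binary Markov process with $f\ge\frac14\ln2$ and $\mathcal W<\varepsilon$.

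Appendix B proves both statements. The sources in the corollary are optimally predicted from a finite window of past symbols. The quasistatically driven ratchets of Ref. [9] therefore convert all of their free energy to work.

### B. Typical environments

Linear structure is not needed either. Fix $0<\varphi<\ln k$, and draw

$$K=\lfloor k^de^{-\varphi d}\rfloor$$

words independently and uniformly from $\mathcal Y^d$. The block source that samples uniformly from this list is a *random codebook at level $\varphi$*. It always has $f\ge\varphi$. We write $\mathbb E$ for the average over codebooks. The ratchet is chosen after the codebook is drawn.

> **Theorem 3.** For every $k\ge2$ there is a constant $\varphi_k>0$ such that a random codebook at level $\varphi<\varphi_k$ satisfies
> $$\mathbb E\,\mathcal W\le3d\,e^{-(\varphi_k-\varphi)d/2}.$$
> One may take $\varphi_2=\ln1.08$, about $0.11$ bits.

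Appendix C gives the proof. By Markov's inequality, all but an exponentially small fraction of these environments yield exponentially little work.

### C. A four-state environment

Reference [5] demonstrates correlation-powered work with an input of period two. A weak signal of period four is already almost useless.

> **Theorem 4.** Let $0<c\le1/12$. Given a uniformly random phase, let the $Y_t\in\{\pm1\}$ be independent, with means repeating the pattern $c,0,-c,0$. Then $f\ge c^2/4$ and $\mathcal W\le c^4/2$.

Thus $\mathcal W/f\le2c^2$, although the environment has only four hidden states. For this signal, the spectral observation of Ref. [11] becomes a work bound for ratchets of every size. See Appendix D.

### D. Swarms and driven engines

Reference [6] proposes chains of ratchets as a route to the IPSL. For relaxational ratchets, no fixed length suffices.

> **Theorem 5.** For $k\ge2$ and $n\ge1$, put
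> $$\varphi_{k,n}=-2\ln\Big(1-\frac{1-k^{-1/2}}{n+1}\Big)>\frac1{2(n+1)} .$$
> A random codebook at level $\varphi<\varphi_{k,n}$ satisfies
> $$\mathbb E\,\mathcal W_n\le\tfrac3d\,e^{-(\varphi_{k,n}-\varphi)d/2}.$$
> The bound remains valid if the $n$ kernels vary periodically from symbol to symbol, even in step with the blocks.

Appendix E gives the proof. Losses of order $1/n$ are familiar for stepwise relaxation protocols [15]. Here the loss consumes essentially the whole resource. A long random codebook at level $\varphi$ yields negligible work unless the number of stages is at least of order $1/\varphi$. Neither memory nor an external clock can replace those stages.

### E. Infinite-memory ratchets

An infinite ratchet can absorb heat by increasing its own entropy [6]. Our bounds survive once that contribution is subtracted.

Suppose $\mathcal X$ is countable, Eq. (1) holds, and $\mathrm H[X_N]$ is finite for all $N$. Then every upper bound on $\mathcal W$ in Theorems 1–4 also bounds

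$$\limsup_{N\to\infty}\frac{\langle Q_N\rangle-\mathrm H[X_N]}{N}.$$

Indeed, Eq. (A2) below holds for countable $\mathcal X$, and the norm estimates that follow it hold for bounded operators on $\ell^2(\mathcal X)$.

### F. What memory does guarantee

The small upper bounds above cannot be replaced by zero.

> **Theorem 6.** If a stationary environment is not independent and uniform, then $\mathcal W_1>0$.

Appendix F gives the proof. A memoryless ratchet gains no work when single symbols are uniformly distributed [6]. For every correlated input of that kind, memory therefore gives a strict advantage. Theorem 2 shows how small the advantage can be.

## Conclusion

Memory allows a ratchet to extract some work from any departure from uniform white noise. It does not secure any fixed fraction of the free energy. For a single detailed-balanced ratchet, the arrangement of correlations in time can make a quarter bit per symbol almost entirely inaccessible. For engines built from relaxation steps, the number of stages is a resource that additional states cannot replace.

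These conclusions concern devices that touch one symbol at a time. They also rest on Eq. (1), which treats memory states as unchanged by time reversal. Segment-wide couplings and momentum-like memories fall outside them.

We do not claim that the constants are optimal. Two questions remain open: whether binary inputs can bind nearly a full bit per symbol, and whether Theorem 5 has an analogue for chains of nonrelaxational ratchets.

## Appendix A: Bounding Work by Operator Norms

All Hilbert spaces are real. The symbol $*$ denotes the adjoint, and operator inequalities refer to quadratic forms.

### 1. The half-tilted kernel

For a ratchet, define

$$S(z,z')=M(z,z')\,e^{[E(z')-E(z)]/2}=\sqrt{M(z,z')M(z',z)} .$$

This matrix is symmetric. It is also a contraction on $\ell^2(\mathcal Z)$, since Cauchy–Schwarz gives

$$|\langle v,Sw\rangle|^2\le\sum_{z,z'}v(z)^2M(z,z')\sum_{z,z'}w(z')^2M(z',z)=\|v\|^2\|w\|^2 .$$

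If $M=e^R$, then $S=\exp(e^{-E/2}Re^{E/2})$. The exponent is symmetric, so in this case $0\le S\le1$.

For an $n$-stage engine, put $S=S_1\cdots S_n$, where $S_i$ is built from $M_i$. This is again a contraction, though it need not be symmetric.

In either case, define operators on $\ell^2(\mathcal X)$ by

$$A_y(x,x')=\sum_{y'}S\big((x,y),(x',y')\big),\qquad \mathbb A_N=\big\langle A_{Y_0}\cdots A_{Y_{N-1}}\big\rangle .$$

Summing over trajectories gives

$$\big\langle e^{Q_N/2}\,\mathbf 1_{X_N=x'}\,\big|\,X_0=x,\ Y_{0:N}=y_{0:N}\big\rangle=(A_{y_0}\cdots A_{y_{N-1}})(x,x'). \tag{A1}$$

Let $p_t$ be the law of $X_t$. All terms in Eq. (A1) are nonnegative, and $\Pr(x,y_{0:N})\le\Pr(y_{0:N})$. Therefore

$$\Big\langle\sqrt{p_0(X_0)}\;e^{Q_N/2}\sqrt{p_N(X_N)}\Big\rangle\le\langle\sqrt{p_0},\mathbb A_N\sqrt{p_N}\rangle\le\|\mathbb A_N\| .$$

Jensen's inequality now yields

$$\langle Q_N\rangle\le\mathrm H[X_0]+\mathrm H[X_N]+2\ln\|\mathbb A_N\| . \tag{A2}$$

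For finite $\mathcal X$ the entropies are bounded, so

$$\langle W\rangle\le\limsup_{N\to\infty}\tfrac2N\ln\|\mathbb A_N\| . \tag{A3}$$

For a block source, let $\mathbb A_{\rm blk}=\sum_wP(w)A_{w_0}\cdots A_{w_{d-1}}$. Given the phase, $\mathbb A_N$ is a power of $\mathbb A_{\rm blk}$ flanked by two partial-block factors of bounded norm. Thus, for any $\Delta\ge0$,

$$\|\mathbb A_{\rm blk}\|\le1+\Delta\quad\Longrightarrow\quad\langle W\rangle\le\tfrac2d\ln(1+\Delta)\le\tfrac{2\Delta}d . \tag{A4}$$

This holds for each fixed phase and for their mixture.

### 2. Expansion in correlations

Call a family of operators $(C_\alpha)$ a *column* if $\sum_\alpha C_\alpha^*C_\alpha\le1$. If $(C_\alpha)$ and $(C'_\beta)$ are columns, then so is $(C_\alpha C'_\beta)$. For a column and real coefficients $c_\alpha$, Cauchy–Schwarz gives

$$\Big\|\sum_\alpha c_\alpha C_\alpha\Big\|\le\Big(\sum_\alpha c_\alpha^2\Big)^{1/2}. \tag{A5}$$

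Fix real functions $\chi_0=1,\chi_1,\ldots,\chi_{k-1}$ on $\mathcal Y$ that are orthonormal under the uniform law. For binary inputs, take $\chi_1(y)=y$. The maps

$$(J_bv)(x,y)=k^{-1/2}\chi_b(y)v(x)$$

are isometries from $\ell^2(\mathcal X)$ to $\ell^2(\mathcal Z)$, and $\sum_bJ_bJ_b^*=1$. Put $B_b=J_b^*SJ_0$. Then

$$A_y=\sum_b\chi_b(y)B_b,\qquad\sum_bB_b^*B_b=J_0^*S^*SJ_0\le1 . \tag{A6}$$

So $(B_b)$ is a column, and $\|A_y\|\le\sqrt k$. These facts use only $\|S\|\le1$.

For a word $u$ over $\{0,\ldots,k-1\}$, let $\hat P(u)=\langle\prod_t\chi_{u_t}(Y_t)\rangle$ and $B_u=B_{u_0}B_{u_1}\cdots$. Expanding the product gives

$$\mathbb A_N=\sum_u\hat P(u)B_u . \tag{A7}$$

The same formula holds for $\mathbb A_{\rm blk}$, using the law of one block.

### 3. Proof of Theorem 1

For a single ratchet, $G:=B_0=J_0^*SJ_0$ is a symmetric contraction. Equation (A6) becomes

$$\sum_{b\ne0}B_b^*B_b\le1-G^2 . \tag{A8}$$

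In the binary case, the spectral theorem gives

$$\|B_1G^j\|^2=\|G^jB_1^*B_1G^j\|\le\|G^{2j}(1-G^2)\|\le a_j^2 .$$

Since $B_u=G^{j_0}(B_1G^{j_1})\cdots(B_1G^{j_m})$, we obtain $\|B_u\|\le\omega(u)$. Insert this in Eq. (A7), and apply Eq. (A3) or (A4).

For a relaxational ratchet, $0\le S^2\le S$. Hence $0\le G\le1$ and $B_1^*B_1\le G-G^2$. It follows that $\|B_1G^j\|^2\le\|G^{2j+1}(1-G)\|\le a_{2j+1}^2$. ∎

## Appendix B: Hiding Free Energy in Linear Codes

### 1. Proof of Theorem 2

Identify $0,1\in\mathbb F_2$ with $+1,-1$. For the uniform law on a linear code $\mathcal C$, the coefficient $\hat P(u)$ equals one on the dual code $\mathcal C^\perp$ and vanishes elsewhere. Thus Eq. (A4) applies to every ratchet with

$$\Delta=\sum_{u\in\mathcal C^\perp\setminus\{0\}}\omega(u).$$

Choose $\mathcal C$ uniformly among the codes of dimension $\lambda d$. Then $f=(1-\lambda)\ln2$. A fixed nonzero word lies in $\mathcal C^\perp$ with probability

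$$\frac{2^{(1-\lambda)d}-1}{2^d-1}\le2^{-\lambda d}.$$

Let $\Omega_m$ be the total weight of the length-$m$ words that begin with 1, and set $\Omega_0=1$. Splitting off the first gap gives

$$\Omega_m=\sum_{j<m}a_j\Omega_{m-1-j}.$$

Suppose $0<\xi<1$ and $\sum_ja_j\xi^{j+1}\le1$. By induction, $\Omega_m\le\xi^{-m}$. Averaging over codes therefore gives

$$\mathbb E\Delta\le2^{-\lambda d}\sum_{m=1}^d\Omega_m\le\frac{(2^{-\lambda}/\xi)^d}{1-\xi}. \tag{B1}$$

Take $\xi=0.61$. Since the $a_j$ decrease,

$$\sum_ja_j\xi^{j+1}\le\sum_{j\le3}a_j\xi^{j+1}+\frac{a_4\xi^5}{1-\xi}<0.61+0.187+0.088+0.045+0.063<1 .$$

For $\lambda=3/4$, we have $2^{-\lambda}/\xi<0.975$ and $2/(1-\xi)<6$. Some code has $\Delta\le\mathbb E\Delta$, which proves the first claim.

For relaxational ratchets, use the weights $a_{2j+1}$ and take $\xi=3/4$. Keeping three terms and bounding the tail with $a_7$ gives

$$\sum_ja_{2j+1}\xi^{j+1}<0.375+0.183+0.110+0.281<1 .$$

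For $\lambda=1/2$, we have $2^{-\lambda}/\xi<0.943$ and $2/(1-\xi)=8$. ∎

### 2. Proof of the corollary

Take $\lambda=3/4$ and $\ell=\lceil2\log_2d\rceil$. Call a codeword *good* if it has no $\ell$ consecutive plus signs. The expected fraction of codewords that are not good is at most $d2^{-\ell}+2^{-3d/4}$, which tends to zero. By Eq. (B1) and Markov's inequality, for large $d$ some code has $\Delta\le1$ and at least half its words good.

Build a stationary source from independent frames. Each frame is a marker followed by a uniformly chosen good codeword. The marker consists of a minus sign, then $\ell$ or $\ell+1$ plus signs with equal probability, then a minus sign.

Markers are recognizable from the symbols alone, and the source regenerates after each one. Every window of length $2(d+\ell+3)$ contains a complete marker, so the source has finite Markov order. The two frame lengths are coprime, so it is mixing. Its entropy rate is at most

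$$\frac{3d/4+1}{d+\ell+2}\ln2\le\tfrac34\ln2 .$$

Condition on the positions and lengths of all markers. Then $\mathbb A_N$ factorizes over frames, up to two end factors of bounded norm. Each marker contributes norm at most $2^{(\ell+3)/2}$.

Each averaged codeword contributes a nonnegative matrix that is entrywise at most $2\mathbb A_{\rm blk}$. Its norm is therefore at most 4. Equation (A3) gives $\mathcal W\le(\ell+7)(\ln2)/d$, which tends to zero. ∎

## Appendix C: Random Codebooks

For a random codebook, the independence of the $K$ words gives

$$\mathbb E\,\hat P(u)\hat P(u')=\delta_{uu'}/K\qquad(u,u'\ne0). \tag{C1}$$

The triangle inequality used for Theorem 1 would waste this orthogonality. Instead, we change variables in the spectrum of $G$ and then apply Eq. (A5).

### 1. A change of variables

Fix $0<s<1$. The polynomial $\tau(x)=x(1-s+sx^2)$ is an increasing bijection of $[-1,1]$. On that interval,

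$$1-\tau(x)^2=(1-x^2)\big[1+2sx^2-s^2x^2(1-x^2)\big]\le(1-x^2)(1+sx^2)^2 .$$

Define

$$\tilde G=\tau^{-1}(G),\qquad \tilde B_b=B_b(1+s\tilde G^2)^{-1}\quad(b\ne0).$$

Equation (A8) gives $\sum_{b\ne0}\tilde B_b^*\tilde B_b\le1-\tilde G^2$. The partial sums of $\sum_{i\ge0}\tilde G^{2i}(1-\tilde G^2)$ are at most 1. Hence $(\tilde B_b\tilde G^i)_{b\ne0,\,i\ge0}$ is a column.

Define coefficients $q_{ji}$ by $(1+sx^2)\tau(x)^j=\sum_iq_{ji}x^i$. Then

$$B_bG^j=\sum_iq_{ji}\,\tilde B_b\tilde G^i . \tag{C2}$$

Set

$$\gamma_j=\sum_iq_{ji}^2,\qquad\Gamma(\xi)=(k-1)\sum_{j\ge0}\gamma_j\xi^{j+1}.$$

On the unit circle, $|\tau|\le1$. Parseval's identity therefore shows that $\gamma_j$ is nonincreasing in $j$. Direct calculation gives

$$\gamma_0=1+s^2,\qquad\gamma_1=(1-s)^2+(2s-s^2)^2+s^4 .$$

It follows that

$$\Gamma(1/k)\le\frac{k-1}k\gamma_0+\frac1k\gamma_1=1-\frac{2s}k+O(s^2).$$

We may thus fix a small $s$ and some $\xi\in(1/k,1)$ with $\Gamma(\xi)\le1$.

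For $k=2$, take $s=1/4$ and $\xi=0.54$. Then

$$(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=\Big(\frac{17}{16},\frac{194}{256},\frac{2486}{4096},\frac{34028}{65536}\Big).$$

Bounding the tail with $\gamma_3$ gives $\Gamma(\xi)<0.574+0.221+0.096+0.096<1$.

### 2. Proof of Theorem 3

Write each nonzero word of length $d$ as $u=0^{j_0}b_10^{j_1}\cdots b_m0^{j_m}$, with all $b_l\ne0$. Group the words by $(j_0,m)$. There are at most $d^2$ groups.

By Eq. (C2), one group contributes to $\mathbb A_{\rm blk}$ the operator

$$G^{j_0}\sum_{\mathbf b,\mathbf i}c(\mathbf b,\mathbf i)\,\tilde B_{b_1}\tilde G^{i_1}\cdots\tilde B_{b_m}\tilde G^{i_m},\qquad c(\mathbf b,\mathbf i)=\sum_{\mathbf j}\hat P(u)\prod_{l=1}^mq_{j_li_l}.$$

Here $\mathbf j$ ranges over the tuples with $\sum_{l\ge1}(j_l+1)=d-j_0$. By Eq. (A5), this operator has norm at most $\|c\|_2$. The vector $c$ depends on the codebook but not on the ratchet.

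Equation (C1) gives

$$\mathbb E\|c\|_2^2=\frac{(k-1)^m}K\sum_{\mathbf j}\prod_{l=1}^m\gamma_{j_l}\le\frac{\Gamma(\xi)^m}{K\xi^{d-j_0}}\le\frac1{K\xi^d}.$$

Let $\Delta$ be the sum of $\|c\|_2$ over all groups. The zero word contributes $G^d$, so $\|\mathbb A_{\rm blk}\|\le1+\Delta$ for all ratchets at once. Moreover, $\mathbb E\Delta\le d^2(K\xi^d)^{-1/2}$.

Apply Eq. (A4) and use $K\ge\frac12k^de^{-\varphi d}$. This proves the theorem with $\varphi_k=\ln(k\xi)$. ∎

## Appendix D: Weak Signals of Period Four

A sign with mean $\pm c$ has entropy at most $\ln2-c^2/2$. Half the symbols are biased, so $f\ge c^2/4$.

Fix the phase. Put $L=G^2$ and $U=B_1G$. By Eq. (A8),

$$0\le L\le1,\qquad U^*U\le L(1-L),\qquad\|U\|\le\tfrac12 .$$

A symbol of mean $\theta$ followed by an unbiased symbol contributes $(G+\theta B_1)G=L+\theta U$. Apart from bounded end factors, $\mathbb A_N$ is a product of these operators, with $\theta$ alternating between $c$ and $-c$.

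Define

$$g(v)=\langle v,U(1+L)^{-1}v\rangle,\qquad\Phi_\theta(v)=\|v\|^2+2\theta g(v).$$

Then $(1-c)\|v\|^2\le\Phi_\theta(v)\le(1+c)\|v\|^2$.

Let $\|v\|=1$, and put $v'=(L+\theta U)v$ and $\delta=\langle v,(1-L)v\rangle^{1/2}$. The bounds on $U$ and $L$ give

$$\|Uv\|\le\delta,\quad\|(1-L)v\|\le\delta,\quad\|v'-v\|\le2\delta,\quad\|U(1+L)^{-1}v'\|\le\tfrac\delta2+\tfrac{c\delta}2\le\delta .$$

Since $\|Lv\|^2+\|Uv\|^2\le1-\delta^2$,

$$\|v'\|^2\le1-\delta^2+2\theta\langle v,Uv\rangle+2c\delta^2 .$$

Next, $v+v'=(1+L)v+\theta Uv$. Therefore

$$g(v)+g(v')-\langle v,Uv\rangle=\theta\langle v,U(1+L)^{-1}Uv\rangle+\langle v'-v,U(1+L)^{-1}v'\rangle .$$

The right side has absolute value at most $c\delta/2+2\delta^2$. Combining these estimates and using $c\le1/12$ gives

$$\Phi_{-\theta}(v')\le\Phi_\theta(v)-(1-6c)\delta^2+c^2\delta\le\Phi_\theta(v)+\tfrac12c^4\le(1+c^4)\Phi_\theta(v).$$

By homogeneity, $\Phi_{-\theta}(v')\le(1+c^4)\Phi_\theta(v)$ for all $v$. Iterating, and then averaging over the phase, yields $\|\mathbb A_N\|^2\le C(1+c^4)^{N/2}$ for an absolute constant $C$. Equation (A3) gives $\mathcal W\le c^4/2$, proving Theorem 4. ∎

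## Appendix E: Engines with Finitely Many Stages

We use a standard fact about compositions of averaged operators [16] and include its proof.

Since $0\le S_i\le1$, each factor satisfies

$$\|S_iv\|^2+\|v-S_iv\|^2\le\|v\|^2 .$$

Sum these inequalities along the product $S=S_1\cdots S_n$, and apply Cauchy–Schwarz to the $n$ increments. This gives

$$\|Sv\|^2+\tfrac1n\|v-Sv\|^2\le\|v\|^2 .$$

For $V=((n+1)S-1)/n$, it follows that

$$\|Vv\|^2=\big(1+\tfrac1n\big)\Big(\|Sv\|^2+\tfrac1n\|v-Sv\|^2\Big)-\tfrac1n\|v\|^2\le\|v\|^2 .$$

Thus $S=p+(1-p)V$, where $p=1/(n+1)$ and $V$ is a contraction.

Build $A^V_y$ and $B^V_b$ from $V$ as in Appendix A. Then $A_y=p+(1-p)A^V_y$. In this representation, the engine skips each symbol with probability $p$. Expanding over the set $I$ of retained positions gives

$$\mathbb A_{\rm blk}=\sum_{I\subseteq\{0,\ldots,d-1\}}p^{d-|I|}(1-p)^{|I|}\Big\langle\prod_{t\in I}A^V_{Y_t}\Big\rangle ,$$

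with the factors in time order.

Expand each average as in Eq. (A7). The zero word contributes norm at most one. By Eqs. (A5) and (A6), the remaining words together contribute norm at most

$$\Delta_I=\Big(\sum_{u\ne0,\ \operatorname{supp}u\subseteq I}\hat P(u)^2\Big)^{1/2}.$$

Hence every $n$-stage engine has $\|\mathbb A_{\rm blk}\|\le1+\Delta$, where

$$\Delta=\sum_Ip^{d-|I|}(1-p)^{|I|}\Delta_I .$$

Equation (C1) gives $\mathbb E\Delta_I\le(k^{|I|}/K)^{1/2}$. Therefore

$$\mathbb E\Delta\le K^{-1/2}\big(p+(1-p)\sqrt k\big)^d\le\sqrt2\,e^{-(\varphi_{k,n}-\varphi)d/2}.$$

Equation (A4) now gives the bound in Theorem 5.

If the kernels vary between symbols, each position has its own contraction $V$. Products of different columns are still columns, so every block operator has norm at most the same $1+\Delta$. The conclusion is unchanged. ∎

## Appendix F: Leveraging Any Departure from White Noise

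We first construct a zero-energy ratchet that detects a correlation. We then add small energy differences to extract work from it.

### 1. Detection

The input is not independent and uniform. Hence, for some $r\ge0$ and nonzero letters $b_1,\ldots,b_{r+1}$, the power series

$$F(\sigma_1,\ldots,\sigma_r)=\sum_{j_1,\ldots,j_r\ge0}\hat P(b_10^{j_1}\cdots b_r0^{j_r}b_{r+1})\,\sigma_1^{j_1}\cdots\sigma_r^{j_r}$$

has a nonzero coefficient. Its coefficients are bounded, so $F$ is analytic on $(-1,1)^r$. It is therefore nonzero at points arbitrarily close to $(\frac12,\ldots,\frac12)$. If $r=0$, it is a nonzero constant.

Give $\mathcal X$ exactly $r+1$ states. Choose functions $e_0=1,e_1,\ldots,e_r$ on $\mathcal X$ that are orthonormal under the uniform law. The functions $|i,b\rangle=e_i(x)\chi_b(y)$ form an orthonormal basis under the uniform law on $\mathcal Z$. Let $\Pi$ be the projection onto constants, and set

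$$M_0=\tfrac12(1+\Pi)+\sum_{i=1}^r\Big[(\sigma_i-\tfrac12)|i,0\rangle\langle i,0|+\epsilon|i,0\rangle\langle i-1,b_i|+\epsilon|i-1,b_i\rangle\langle i,0|\Big].$$

This matrix is symmetric and fixes constants. At $\epsilon=0$ and $\sigma_i=\frac12$, its logarithm is $(\ln2)(\Pi-1)$, whose off-diagonal entries are strictly positive. By continuity, $R=\ln M_0$ is a symmetric rate matrix with positive off-diagonal entries for all nearby parameters. Fix such parameters with $\epsilon\ne0$ and $F(\sigma)\ne0$.

Given the tape, write the density of $X_t$ relative to the uniform law as $\sum_i\alpha_i(t)e_i$. Then $\alpha_0=1$, and for $i\ge1$,

$$\alpha_i(t+1)=\sigma_i\alpha_i(t)+\epsilon\,\chi_{b_i}(Y_t)\,\alpha_{i-1}(t).$$

Solving these recursions in the steady state gives

$$\big\langle e_r(X_t)\chi_{b_{r+1}}(Y_t)\big\rangle=\epsilon^rF(\sigma)\ne0 .$$

So the steady-state law $\pi$ of $(X_t,Y_t)$ is not uniform.

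### 2. Extraction

For $\eta>0$, multiply each off-diagonal rate $R(z,z')$ by $e^{\eta[\pi(z')-\pi(z)]/2}$, and adjust the diagonal. The exponential $M_\eta$ of the new rate matrix is a relaxational ratchet with energy $E=-\eta\pi$.

For small $\eta$, the entries of $M_\eta$ are bounded away from zero. The ratchet therefore forgets its initial state at a geometric rate, uniformly in the tape and in $\eta$. Its steady-state law $\pi_\eta$ exists and tends to $\pi$ as $\eta\to0$. Its work per symbol is

$$\langle W\rangle=\pi_\eta^{\top}(M_\eta-1)E=\eta\big[\pi^{\top}(1-M_0)\pi+o(1)\big].$$

The matrix $M_0$ is symmetric and stochastic with positive entries, and $\pi$ is not constant. Hence

$$\pi^{\top}(1-M_0)\pi=\tfrac12\sum_{z,z'}M_0(z,z')\,[\pi(z)-\pi(z')]^2>0 .$$

The work is positive for small $\eta$, proving Theorem 6. ∎

## References

[1] L. Szilard, Z. Phys. **53**, 840 (1929).

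[2] W. R. Ashby, *An Introduction to Cybernetics* (Chapman & Hall, 1956).

[3] D. Mandal and C. Jarzynski, Work and information processing in a solvable model of Maxwell's demon, Proc. Natl. Acad. Sci. USA **109**, 11641 (2012).

[4] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Identifying functional thermodynamics in autonomous Maxwellian ratchets, New J. Phys. **18**, 023049 (2016).

[5] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Correlation-powered information engines and the thermodynamics of self-correction, Phys. Rev. E **95**, 012152 (2017).

[6] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Leveraging environmental correlations: The thermodynamics of requisite variety, arXiv:1609.05353.

[7] M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. **80**, 5239 (1998).

[8] A. J. P. Garner, J. Thompson, V. Vedral, and M. Gu, Thermodynamics of complexity and pattern manipulation, Phys. Rev. E **95**, 042140 (2017).

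[9] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Above and beyond the Landauer bound: Thermodynamics of modularity, arXiv:1708.03030.

[10] N. Merhav, Universal work extraction from individual sequences by finite-state information engines, arXiv:2611.33984.

[11] E. Stopnitzky, S. Still, T. E. Ouldridge, and L. Altenberg, Physical limitations of work extraction from temporal correlations, arXiv:1808.06908.

[12] P. M. Riechers, A. B. Boyd, G. W. Wimsatt, and J. P. Crutchfield, Balancing error and dissipation in computing, arXiv:1909.06650.

[13] J. L. Lebowitz and H. Spohn, A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics, J. Stat. Phys. **95**, 333 (1999).

[14] C. E. Shannon, A mathematical theory of communication, Bell Syst. Tech. J. **27**, 379 and 623 (1948).

[15] B. Ansbacher, H. Hartle, A. Yadav, J. Korbel, and D. H. Wolpert, Finite relaxation protocols with minimal dissipation, arXiv:2608.25207.

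[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* (Springer, 2011), Chap. 4.
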